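\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\online}{\mathrm{ONLINE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{A $(1+o(1))k$-Competitive Algorithm for the Submodular Secretary
Problem on $k$ Laminar or Representable Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the secretary problem with a submodular valuation when the accepted
set has to be independent in $k$ matroids at once. For $k$ laminar matroids and
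a monotone valuation, Ma, Tang and Wang proved the competitive ratio
$1000k(k+1)/9$.

We lower this ratio to $k+2\ln k+5$. The new bound holds for any $k$
representable matroids, a class that contains the laminar, transversal and
graphic matroids. Its leading term is that of the offline greedy algorithm.
For non-negative valuations that need not be monotone, we obtain
$k+O(\sqrt{k\log k})$.

These two algorithms take exponential time. For laminar matroids we reach
$k+O(\sqrt{k\log k})$ in polynomial time, again without monotonicity. No
polynomial-time algorithm has ratio $o(k)$ unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

The classical secretary problem asks for the best of $n$ applicants, who are
seen in random order and must be hired or dismissed on the spot. The best one
can be hired with probability $1/\mathrm{e}$~\cite{Dynkin}. Babaioff, Immorlica
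and Kleinberg~\cite{BIK} replaced the single position by a matroid: any
independent set may be hired, and its value is the sum of its weights.

Many selection problems go beyond this model in two ways. The value of a set
shows diminishing returns, and several constraints apply together. For example,
suppose that offers to place an advertisement on a platform arrive one by one.
Advertisers have nested quotas, so do platforms, and the value of a set of
offers is the audience that it reaches. This is a submodular valuation on the
intersection of two laminar matroids.

In this paper we study how the competitive ratio grows with the number of
matroids. An adversary fixes a non-negative submodular function $f$ on a ground
set $U$. The constraints are known, the elements arrive in uniformly random
order, and $f$ can be evaluated only on sets of arrived elements. Let $\opt$ be
the largest value of a feasible set. An algorithm is \emph{$C$-competitive} if
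its accepted set $\alg$ is always feasible and, on every instance,
\[
\E[f(\alg)]\ge \opt/C .
\]
For monotone $f$, Ma, Tang and Wang~\cite{MTW} obtained the ratios $211$ for a
laminar matroid, $95$ for a transversal matroid, and $1000k(k+1)/9$ for the
intersection of $k$ laminar matroids. The case of one matroid has since been
settled, with the optimal ratio $\mathrm{e}$~\cite{ABHKM}. For $k$ laminar
matroids and a submodular valuation, we know of no published bound of order
below $k^2$.

\medskip\noindent
{\bf Our contributions.} We make the dependence on $k$ linear, with leading
constant one.
\begin{itemize}
\item For $k$ representable matroids and monotone $f$, we obtain the ratio
$k+2\ln k+5$ (Theorem~\ref{thm:rep}). For $k=2$ and $k=3$ we obtain $5.75$ and
$7$, where the bound of~\cite{MTW} is about $667$ and $1333$. Without
monotonicity the ratio is $k+O(\sqrt{k\log k})$. These algorithms are finite
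but not efficient.
\item For $k$ laminar matroids and any non-negative submodular $f$, we obtain
$k+O(\sqrt{k\log k})$ in polynomial time (Theorem~\ref{thm:lam}). If all
capacities are at least $\mu_0$, the ratio is $O(k^{1/\mu_0})$
(Theorem~\ref{thm:cap}).
\end{itemize}
The results allow any number of matroids, as long as each element takes part in
at most $k$. They also cover the vertex-at-a-time arrivals of~\cite{KP,MTW}. We
do not improve on~\cite{ABHKM} for a single matroid.

The proof has two parts. First, we show that the submodular valuation costs
only a factor $1+o(1)$, provided that candidates are accepted with prescribed
probabilities. Correlations between acceptances do not matter. Second, we
realize these probabilities in all matroids simultaneously. The main step is
Lemma~\ref{lem:step}, which shows that the rejection probabilities needed by
the different matroids simply add up.

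\medskip\noindent
{\bf Related work.} For linear valuations on one matroid, Singla~\cite{Singla}
proved a constant ratio and Huang~\cite{Huang} the optimal ratio $\mathrm{e}$.
Singla also gave the ratio $O(k^3)$ for $k$ arbitrary matroids. Feldman and
Zenklusen~\cite{FZ} reduced submodular valuations to linear ones on a single
matroid, and Joyce~\cite{Joyce} improved the constants. Abdi et
al.~\cite{ABHKM} reached $\mathrm{e}$ for monotone valuations and $1/0.28121$
for general ones. Feldman, Svensson and Zenklusen~\cite{FSZ} obtained constant
ratios for a fixed number of matroids from many classes.

Offline, the greedy algorithm is a $(k+1)$-approximation for monotone
$f$~\cite{FNW}, and Feldman and Ward~\cite{FW} improved on it by a constant
factor. Lee, Svensson and Thiery~\cite{LST} showed that, for every
$\varepsilon>0$ and large $k$, $k$-dimensional matching cannot be approximated
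within $k/(12+\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. That
problem is an intersection of $k$ partition matroids. Under the same
assumption, Theorem~\ref{thm:lam} is therefore optimal among polynomial-time
algorithms up to a factor $12+o(1)$.

We build on several earlier ideas. Solving the offline problem on every prefix
and exposing the order backwards is due to Kesselheim et al.~\cite{KRTV}.
Kesselheim and T\"onnis~\cite{KT} extended this method to monotone submodular
valuations by measuring an element against those chosen after it, and
Lemma~\ref{lem:gain} follows their argument. Products like~\eqref{eq:c} appear
for linear valuations in~\cite{STV,MSV}. Exact acceptance probabilities were
used for secretary matching in~\cite{EFGT}, and attenuation by simulation is a
standard tool in stochastic matching~\cite{AGM}. The geometric sum over nested
capacities comes from~\cite{MTW}. The invariant and the uncrossing argument of
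Section~\ref{sec:rep} were introduced for one matroid by B\'erczi et
al.~\cite{BDLSV} and, independently, by Abdi et al.~\cite{ABHM}. Our
Lemma~\ref{lem:step} extends their feasibility lemma to many matroids.

\medskip\noindent
{\bf Structure.} Section~\ref{sec:pre} contains the definitions and the
algorithm. Section~\ref{sec:process} bounds its value in terms of the
acceptance probabilities. Sections~\ref{sec:lam} and~\ref{sec:rep} realize
these probabilities for laminar and for representable matroids.
Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Matroids}

We use two classes of matroids.

\begin{definition}[Laminar matroids]
A family of sets is \emph{laminar} if any two members are nested or disjoint.
Given an integer capacity $\mu(B)$ for each member $B$, the sets $A$ with
$|A\cap B|\le\mu(B)$ for all $B$ are the independent sets of a \emph{laminar
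matroid}.
\end{definition}

\begin{definition}[Representable matroids]
A matroid is \emph{representable} if its elements can be mapped to vectors over
some field so that independence coincides with linear independence.
\end{definition}

Laminar, transversal and graphic matroids are representable. Every finite
representable matroid has a representation over some finite field~\cite{Rado}.

\begin{definition}[Matchoids]
A \emph{$k$-matchoid} on $U$ is a list of matroids $\cM_j$, with ground sets
$E_j\subseteq U$ and rank functions $r_j$, such that each element lies in at
most $k$ of the sets $E_j$.
\end{definition}

An intersection of $k$ matroids is a $k$-matchoid. We also allow elements to
arrive in groups. There are $n$ \emph{nodes}, and $U$ is partitioned into sets
$U_a$, one for each node $a$. The nodes arrive in uniformly random order, and
at most one element of $U_a$ may be accepted when $a$ arrives. Thus $A$ is
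\emph{feasible} if $A\cap E_j$ is independent in $\cM_j$ for all $j$ and
$|A\cap U_a|\le1$ for all $a$. The usual model is the case $|U_a|=1$. For a set
$S$ of nodes, let $U_S=\bigcup_{a\in S}U_a$, and let $\opt(S)$ be the largest
value of a feasible subset of $U_S$.

We assume that every singleton is feasible, since other elements can be
ignored. We also assume that $n$ exceeds any constant we need. The algorithm
can arrange this by inserting nodes with $U_a=\emptyset$ at uniformly random
positions.

\subsection{Submodular functions}

Write $f_A(e)=f(A\cup\{e\})-f(A)$. The function $f$ is \emph{submodular} if
$f_A(e)\ge f_B(e)$ whenever $A\subseteq B$ and $e\notin B$. It is
\emph{monotone} if all these marginal values are non-negative. All our
functions are non-negative. We need two known results. The first does not
require the elements to be sampled independently.

\begin{lemma}[\cite{BFNS,FMV}]\label{lem:sample}
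Let $g$ be a non-negative submodular function on a finite set $X$, and let $R$
be a random subset of $X$.
\begin{enumerate}
\item[(a)] If $\Pr[e\in R]\le q$ for all $e$, then
$\E[g(R)]\ge(1-q)\,g(\emptyset)$.
\item[(b)] If $\Pr[e\in R]=q$ for all $e$, then $\E[g(R)]\ge q\,g(X)$.
\end{enumerate}
\end{lemma}

For $y\in[0,1]^U$, let $F(y)$ be the expected value of $f$ on a set that
contains each $e$ independently with probability $y_e$.

\begin{lemma}[Measured continuous greedy~\cite{FNS}]\label{lem:mcg}
Fix $q\in(0,1]$ and $\varepsilon>0$. Let $P\subseteq[0,1]^U$ be a down-closed
polytope over which linear functions can be maximized in polynomial time. For
any non-negative submodular $f$, a randomized polynomial-time algorithm finds
$y\in qP$ with
\[
\E[F(y)]\ge(q\mathrm{e}^{-q}-\varepsilon)\max\{f(A):\one_A\in P\}.
\]
\end{lemma}

\subsection{The algorithm}

The algorithm has two components. One proposes valuable elements, and the other
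decides which proposals to accept.

\begin{definition}[Proposal rules]
A \emph{$(q,\gamma)$-proposal rule} assigns to each set $S$ of nodes a random
set $Q\subseteq U_S$ with at most one element per node. The distribution of $Q$
depends only on the instance restricted to $U_S$, and not on the arrival order.
It satisfies $\E[f(Q)]\ge\gamma\,\opt(S)$, and the probabilities
$x^S_e=\Pr[e\in Q]$ satisfy
\begin{equation}\label{eq:load}
x^S_e\le q\quad\text{for all }e,\qquad
\sum_{e\in X}x^S_e\le q\,r_j(X)\quad\text{for all $j$ and }X\subseteq E_j .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:proposal}
For every $q\in(0,1]$ there is a $(q,q)$-proposal rule. For every fixed
$q\in(0,1)$ there is a polynomial-time $(q,q(1-q))$-proposal rule.
\end{lemma}

The proof is in Appendix~\ref{app:pre}. Let $a_i$ be the $i$-th node to arrive,
and let $S_i=\{a_1,\dots,a_i\}$. Algorithm~\ref{alg:online} passes some of the
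arriving elements, called \emph{candidates}, to an \emph{acceptance rule}. This
can be any online procedure that keeps $\alg$ feasible.

\begin{algorithm}[h]
\caption{$\online$}\label{alg:online}
\KwIn{A proposal rule, an acceptance rule, and $p\in(0,1)$}
\KwOut{A feasible set $\alg$}
$m\leftarrow\lceil pn\rceil$; $\alg\leftarrow\emptyset$\;
Reject all elements of the first $m$ nodes\;
\For{$i=m+1,\dots,n$}{
  Draw $Q_i$ from the proposal rule on $S_i$, with fresh randomness\;
  \If{$Q_i$ contains an element $e_i$ of $U_{a_i}$}{
    Add the candidate $e_i$ to $\alg$ if the acceptance rule accepts it\;
  }
}
\end{algorithm}

Let $\cF_i$ be the $\sigma$-algebra generated by $S_i$ and the pairs
$(a_t,Q_t)$ with $t>i$. It records no acceptance decisions, and it grows as $i$
decreases. Each $Q_t$ depends only on the set $S_t$ and fresh randomness.
Hence, given $\cF_i$, the first $i$ steps are distributed as a run on a
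uniformly random order of $S_i$. In particular, for $i>m$,
\begin{equation}\label{eq:back}
\Pr[e_i=e\mid\cF_i]=x^{S_i}_e/i .
\end{equation}

For a parameter $\kappa$ with $1<\kappa<m$, and for $i>m$, define
\begin{equation}\label{eq:c}
c_i=\prod_{t=m+1}^{i-1}\Bigl(1-\frac{\kappa}{t}\Bigr).
\end{equation}

\begin{definition}[Balanced rules]
Let $\sigma\in(0,1]$. An acceptance rule is \emph{$(\kappa,\sigma)$-balanced}
if, whenever step $i$ has a candidate,
\[
\sigma c_i-n^{-2}\le\Pr[e_i\text{ is accepted}\mid\cF_{i-1}]\le\sigma c_i .
\]
\end{definition}

The upper bound is needed because marginal values can be negative.

\section{The process of candidates}\label{sec:process}

In this section we bound the value of $\online$ for any balanced rule. Fix a
$(q,\gamma)$-proposal rule. Put $\theta=1$ if $f$ is monotone and $\theta=1-q$
otherwise.

Let $T_i$ be the set of candidates from the steps after $i$, whether accepted
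or not. Define the \emph{gain} $g_i=f_{T_i}(e_i)$, with $g_i=0$ if step $i$ has
no candidate, and let $G_i=\E[g_i]$. Note that $g_i$ is
$\cF_{i-1}$-measurable. The next lemma says that a step can have a small
expected gain only if the later steps have a large one.

\begin{lemma}\label{lem:gain}
For $m<i\le n$,
\[
G_i+\frac1i\sum_{t>i}G_t\ \ge\ \frac{\theta\gamma\,\opt}{n}
-\frac{f(\emptyset)}{i}.
\]
\end{lemma}

\begin{proof}
Given $S_i$, the sets $Q_i$ and $T_i$ are disjoint and independently
distributed. By~\eqref{eq:back} and submodularity,
\[
i\,G_i=\E\Bigl[\sum_{e\in Q_i}f_{T_i}(e)\Bigr]
\ge\E[f(Q_i\cup T_i)]-\E[f(T_i)] .
\]
The gains telescope, so $\E[f(T_i)]=f(\emptyset)+\sum_{t>i}G_t$.

Next, $\E[f(Q_i\cup T_i)]\ge\theta\,\E[f(Q_i)]$. This is immediate for monotone
$f$. Otherwise, condition on $Q_i$ and the whole arrival order.
By~\eqref{eq:load}, each element lies in $T_i$ with probability at most $q$, so
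Lemma~\ref{lem:sample}(a) applies to $X\mapsto f(Q_i\cup X)$.

Finally, each element of an optimal set lies in $U_{S_i}$ with probability
$i/n$. Lemma~\ref{lem:sample}(b) gives
$\E[f(Q_i)]\ge\gamma\,\E[\opt(S_i)]\ge\gamma\,(i/n)\,\opt$. Combining these
bounds and dividing by $i$ proves the lemma.
\end{proof}

The algorithm collects about $\sigma\sum_ic_iG_i$. We therefore combine the
inequalities of Lemma~\ref{lem:gain} so that $G_i$ receives the coefficient
$c_i$. The outcome is expressed by
\[
I(\kappa,p)=\int_p^1\frac{\kappa(p/s)^\kappa-p/s}{\kappa-1}\,ds
=\frac{1}{\kappa-1}\left(\frac{\kappa(p-p^\kappa)}{\kappa-1}
-p\ln\frac1p\right).
\]

\begin{proposition}\label{pro:value}
Let $\kappa^{-1/(\kappa-1)}<p<1$, $\theta\gamma>0$ and $C>1/I(\kappa,p)$. With a
$(\kappa,\sigma)$-balanced acceptance rule, $\online$ is
$C/(\sigma\theta\gamma)$-competitive, provided that $n$ exceeds a constant
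depending only on $\kappa$, $p$, $C$ and $\sigma\theta\gamma$.
\end{proposition}

\begin{proof}
Insert the accepted elements from last to first. Those accepted after step $i$
form a subset of $T_i$, so
\[
f(\alg)\ge f(\emptyset)+\sum_{i>m}g_i\,\one[e_i\text{ is accepted}] .
\]
Singletons are feasible, so $g_i\le\opt$. Condition on $\cF_{i-1}$. Use the
lower bound on the acceptance probability if $g_i\ge0$, and the upper bound if
$g_i<0$. This gives
\begin{equation}\label{eq:alg}
\E[f(\alg)]\ge f(\emptyset)+\sigma\sum_{i>m}c_iG_i-\frac{\opt}{n}.
\end{equation}

Let $u_i=m/(i-1)$ and $y_i=(\kappa c_i-u_i)/(\kappa-1)$. We have
$u_{m+1}=c_{m+1}=1$, $u_{i+1}-u_i=-u_i/i$ and $c_{i+1}-c_i=-\kappa c_i/i$.
Therefore
\begin{equation}\label{eq:dual}
\sum_{m<i<t}\frac{y_i}{i}=\frac{u_t-c_t}{\kappa-1},
\qquad\text{and so}\qquad
y_t+\sum_{m<i<t}\frac{y_i}{i}=c_t .
\end{equation}
Uniformly for $m<i\le n$, we have $c_i=(m/i)^\kappa(1+O(1/n))$ and
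$u_i=(m/i)(1+O(1/n))$. Since $m/i\ge p$ and $\kappa p^{\kappa-1}>1$, all $y_i$
are positive for large $n$. The same estimates show that
$\frac1n\sum_iy_i\to I(\kappa,p)$. Also, \eqref{eq:dual} with $t=n$ gives
$\sum_{i}y_i/i\le c_n\le1$.

Multiply the inequality of Lemma~\ref{lem:gain} by $y_i$ and sum over $i$.
By~\eqref{eq:dual},
\[
\sum_{i>m}c_iG_i\ge\theta\gamma\,\opt\cdot\frac1n\sum_{i>m}y_i-f(\emptyset).
\]
Since $\sigma\le1$, inequality~\eqref{eq:alg} now gives
$\E[f(\alg)]\ge(\sigma\theta\gamma\,I(\kappa,p)-o(1))\,\opt$. The strict
inequality $I(\kappa,p)>1/C$ absorbs the error term.
\end{proof}

\begin{lemma}\label{lem:num}
For every real $\kappa\ge2$ there is $p\in(\kappa^{-1/(\kappa-1)},1)$ with
$1/I(\kappa,p)<\kappa+2\ln\kappa+5$. Moreover, $1/I(2,2/3)<5.75$ and
$1/I(3,0.7)<7$.
\end{lemma}

\begin{proof}
Let $z=\ln\kappa/(\kappa-1)$, so that $0<z\le\ln2$. At
$p_0=\mathrm{e}^{-z}=\kappa^{-1/(\kappa-1)}$ we have $p_0^\kappa=p_0/\kappa$.
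Hence $1/I(\kappa,p_0)=(\kappa-1)\mathrm{e}^z/(1-z)$.

The series $\mathrm{e}^z/(1-z)=1+2z+\cdots$ has positive coefficients. Thus
$(\mathrm{e}^z/(1-z)-1-2z)/z^2$ increases with $z$, and its value at $\ln2$ is
$8.59\ldots<9$. The maximum of $\ln^2\kappa/(\kappa-1)$ over $\kappa>1$ is
$0.647\ldots<2/3$. It follows that
\[
\frac1{I(\kappa,p_0)}\le\kappa-1+2\ln\kappa+\frac{9\ln^2\kappa}{\kappa-1}
<\kappa+2\ln\kappa+5 .
\]
By continuity, the same holds for $p$ slightly above $p_0$. Finally,
$I(2,2/3)=0.1741\ldots$ and $I(3,0.7)=0.1429\ldots$.
\end{proof}

\section{Laminar matroids}\label{sec:lam}

In this section every $\cM_j$ is laminar and is given by its family and
capacities. A \emph{constraint} is a member of one of these families. If
$B\subset B'$ belong to the same family and $\mu(B)\ge\mu(B')$, then $B$ can be
dropped. After these deletions, each element lies in at most $k$ constraints of
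any given capacity. All capacities are at least one.

\medskip\noindent
{\bf Pruning.} Call the candidate $e_i$ \emph{clear} if every constraint
$B\ni e_i$ contains fewer than $\mu(B)$ earlier candidates. Any set of clear
candidates is feasible.

\medskip\noindent
{\bf Roadmap.} We first show that a candidate is clear with probability at
least $(1-o(1))c_i$, where $\kappa=kq$. The constraints of capacity one account
for $c_i$, and all the others contribute a second-order term. We then use
simulation to bring the acceptance probability down to the prescribed value.

\begin{lemma}\label{lem:clear}
Let $\kappa=kq\in(1,m)$ and $\beta=\sum_{t=m+1}^nq/(t-\kappa)$. If
$\beta\le1/6$, then whenever step $i$ has a candidate,
\[
\Pr[e_i\text{ is clear}\mid\cF_{i-1}]\ge(1-18k\beta^2)\,c_i .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{i-1}$, which fixes $e_i$. Expose the steps
$t=i-1,\dots,m+1$ in this order. By~\eqref{eq:load} and~\eqref{eq:back}, a
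constraint $B$ contains $e_t$ with conditional probability at most $q\mu(B)/t$.

Call step $t$ \emph{fatal} if $e_t$ and $e_i$ share a constraint of capacity
one. This has conditional probability at most $\kappa/t$. Using an independent
auxiliary coin at each step, enlarge the event so that its conditional
probability is exactly $\kappa/t$. The event $D$ that no step is fatal then has
probability exactly $c_i$.

Now let $B\ni e_i$ have capacity $\mu\ge2$. For any set $J$ of $\mu$ exposed
steps, multiplying the conditional probabilities gives
\[
\Pr[D\text{ and }e_t\in B\text{ for all }t\in J]
\le\prod_{t\in J}\frac{q\mu}{t}
\prod_{\substack{m<t<i\\ t\notin J}}\Bigl(1-\frac\kappa t\Bigr)
=c_i\prod_{t\in J}\frac{q\mu}{t-\kappa}.
\]
The sum over $J$ is at most $c_i(\mu\beta)^\mu/\mu!\le c_i(3\beta)^\mu$. Hence
the probability that $D$ holds and $e_i$ is not clear is at most
$c_ik\sum_{\mu\ge2}(3\beta)^\mu\le18k\beta^2c_i$.
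\end{proof}

\begin{lemma}\label{lem:calibrate}
Suppose that $\Pr[e_i\text{ is clear}\mid\cF_{i-1}]\ge\sigma c_i$ whenever step
$i$ has a candidate. Then there is a $(\kappa,\sigma)$-balanced acceptance
rule. It runs in polynomial time if the proposal rule does.
\end{lemma}

\begin{proof}
Let $K=n^4$. On receiving $e_i$, generate $K-1$ independent candidate sequences
for the first $i-1$ steps. Each uses a uniformly random order of $S_{i-1}$ and
fresh proposals. No acceptance decisions have to be simulated. Together with
the real sequence, we obtain $K$ sequences that are independent and identically
distributed given $\cF_{i-1}$.

Let $\hat\rho$ be the fraction of these sequences for which $e_i$ is clear. If
$e_i$ is clear for the real one, accept it with probability
$\min\{1,\sigma c_i/\hat\rho\}$. Otherwise reject it. By symmetry, the
acceptance probability given $\cF_{i-1}$ is
$\E[\min\{\hat\rho,\sigma c_i\}\mid\cF_{i-1}]$. This is at most $\sigma c_i$. It
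is at least $\sigma c_i-n^{-2}$, because $\hat\rho$ has conditional mean at
least $\sigma c_i$ and conditional standard deviation at most $K^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:lam}
For each fixed $k\ge2$, there is a polynomial-time algorithm with competitive
ratio $k+O(\sqrt{k\log k})$ for the secretary problem with a non-negative
submodular valuation on a $k$-matchoid of laminar matroids.
\end{theorem}

\begin{proof}
A $k$-matchoid is also a $k'$-matchoid for $k'>k$, so we may assume that $k$
exceeds an absolute constant. Take $\kappa=\sqrt{k\ln k}$ and $q=\kappa/k$, and
take $p$ from Lemma~\ref{lem:num}. Use the polynomial-time rule of
Lemma~\ref{lem:proposal}, for which $\theta\gamma\ge q(1-q)^2$. As $n$ grows,
\[
\beta\ \longrightarrow\ q\ln\frac1p
<\frac{\kappa}{\kappa-1}\cdot\frac{\ln\kappa}{k}<\frac{\ln k}{k}.
\]
Lemmas~\ref{lem:clear} and~\ref{lem:calibrate} therefore give a
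$(\kappa,\sigma)$-balanced rule with $\sigma=1-18\ln^2k/k$. By
Proposition~\ref{pro:value}, the competitive ratio is at most
\[
\frac{\kappa+2\ln\kappa+5}{\sigma q(1-q)^2}
=\frac{k}{\sigma(1-q)^2}\Bigl(1+\frac{2\ln\kappa+5}{\kappa}\Bigr)
=k+(3+o(1))\sqrt{k\ln k}.\qedhere
\]
\end{proof}

\subsection{Larger capacities}

Without constraints of capacity one, the ratio becomes sublinear in $k$.

\begin{theorem}\label{thm:cap}
In the setting of Theorem~\ref{thm:lam}, suppose that every capacity is at
least $\mu_0$. Then there is a polynomial-time algorithm with competitive ratio
at most $81(4k)^{1/\mu_0}$.
\end{theorem}

\begin{proof}
Take $\kappa=2$, $p=2/3$ and $q=(4k)^{-1/\mu_0}/3$. Then
$\sum_{t=m+1}^n1/t\le1/2$. Repeat the union bound in the proof of
Lemma~\ref{lem:clear} without the event $D$. A candidate fails to be clear with
conditional probability at most
\[
k\sum_{\mu\ge\mu_0}\frac{(\mu q/2)^\mu}{\mu!}
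\le k\sum_{\mu\ge\mu_0}(3q/2)^\mu\le2k(3q/2)^{\mu_0}\le\frac12 .
\]
Since $c_i\le1$, Lemma~\ref{lem:calibrate} gives a $(2,1/2)$-balanced rule. The
polynomial-time proposal rule has $\theta\gamma\ge4q/9$.
Proposition~\ref{pro:value} with $C=6$ gives the ratio $27/q$.
\end{proof}

\section{Representable matroids}\label{sec:rep}

In this section each $\cM_j$ is represented by vectors $v_j(e)$, $e\in E_j$, in
a finite vector space $V_j$. The field may depend on $j$. We construct a rule
that accepts each candidate with probability exactly $c_i$.

\subsection{Safe distributions}

For a feasible set $A$, let $W_j(A)$ be the span of
$\{v_j(e):e\in A\cap E_j\}$. We impose the invariant of~\cite{BDLSV,ABHM} in
every matroid.

\begin{definition}[Safe distributions]
A distribution $\nu$ on feasible sets is \emph{$b$-safe} if, for every $j$ and
every subspace $L$ of $V_j$,
\[
\E_{A\sim\nu}[\dim(W_j(A)\cap L)]\le b\dim L .
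\]
\end{definition}

We use three facts about subspaces $W,L,L'$ and a vector $v$:
\begin{align}
\dim(W\cap(L+\langle v\rangle))-\dim(W\cap L)&=\one[v\in W+L]
\quad\text{if }v\notin L,\label{eq:growL}\\
\dim((W+\langle v\rangle)\cap L)-\dim(W\cap L)&=\one[v\in W+L]
\quad\text{if }v\notin W,\label{eq:growW}\\
\dim(W\cap L)+\dim(W\cap L')&\le\dim(W\cap(L+L'))+\dim(W\cap L\cap L').
\label{eq:super}
\end{align}
The first two follow from $\dim(W\cap L)=\dim W+\dim L-\dim(W+L)$. The third
holds because $(W\cap L)+(W\cap L')\subseteq W\cap(L+L')$.

\subsection{Analysis}

We first analyze one step. Fix a set $S$ of $i$ nodes and the probabilities
$x=x^S$ of a $(q,\gamma)$-proposal rule. For each $a\in S$, let $\nu_a$ be a
distribution on feasible subsets of $U_{S\setminus\{a\}}$. It describes the
accepted set when $a$ is the last node of $S$ to arrive.

A \emph{table} $\pi$ specifies a number $\pi_e(A)\in[0,1]$ for each $a\in S$,
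each $e\in U_a$ and each $A$ in the support of $\nu_a$. It must have
$\pi_e(A)=0$ whenever $A\cup\{e\}$ is infeasible. A table defines a
distribution $\nu^\pi$ as follows. Choose $a\in S$ uniformly and draw
$A\sim\nu_a$. Independently of $A$, propose each $e\in U_a$ with probability
$x_e$, and nothing with the remaining probability. If $e$ is proposed, add it
to $A$ with probability $\pi_e(A)$.

\begin{lemma}\label{lem:step}
Suppose that every $\nu_a$ is $b$-safe, where $b\ge0$ and $c=1-kb>0$. Then
there is a table $\pi$ such that $\nu^\pi$ is $(b+cq/i)$-safe and
\begin{equation}\label{eq:exact}
\E_{A\sim\nu_a}[\pi_e(A)]=c\qquad\text{for all }a\in S,\ e\in U_a .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the compact convex set of tables satisfying~\eqref{eq:exact}. For
a subspace $L$ of $V_j$, put
\[
h^\pi_j(L)=\E_{A\sim\nu^\pi}[\dim(W_j(A)\cap L)]-(b+cq/i)\dim L .
\]
We need $\pi\in\Pi$ for which all these numbers are non-positive.

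\smallskip\noindent
\emph{One chain in each matroid.} Suppose first that we are given, for each
$j$, a chain $\mathcal C_j$ of subspaces of $V_j$. We construct $\pi\in\Pi$
with $h_j^\pi(L)\le0$ for all $j$ and all $L\in\mathcal C_j$. This also shows
that $\Pi$ is non-empty. We may assume that each chain contains $\{0\}$.

Fix $a\in S$, and take probabilities over $A\sim\nu_a$. Define the slack of a
subspace $L$ of $V_j$ by
\[
s_j(L)=b\dim L-\E[\dim(W_j(A)\cap L)]\ge0 .
\]
Fix $e\in U_a$ and an index $j$ with $e\in E_j$. Let $v=v_j(e)$, which is
non-zero. For $L\in\mathcal C_j$ with $v\notin L$, let $D_L$ be the event that
$v\in W_j(A)+L$. By~\eqref{eq:growL} and safety for $L+\langle v\rangle$,
\begin{equation}\label{eq:DL}
\Pr[D_L]\le b(\dim L+1)-\bigl(b\dim L-s_j(L)\bigr)=b+s_j(L).
\end{equation}

The events $D_L$ are nested. We can therefore order the support of $\nu_a$ so
that each $D_L$ is an initial segment. Mark the first $b$ units of probability
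mass in this order, and let $\varphi_j(A)\in[0,1]$ be the marked fraction of
the outcome $A$. Then $\E[\varphi_j]=b$. By~\eqref{eq:DL},
\begin{equation}\label{eq:left}
\E[(1-\varphi_j)\one_{D_L}]=\max\{0,\Pr[D_L]-b\}\le s_j(L).
\end{equation}
The slack of $L=\{0\}$ is zero, so $\varphi_j(A)=1$ whenever $v\in W_j(A)$.

Let $\psi=\min_{j:e\in E_j}(1-\varphi_j)$, with $\psi=1$ if there is no such
$j$. At most $k$ indices are involved, so $\E[\psi]\ge1-kb=c$. Set
$\pi_e=c\,\psi/\E[\psi]$. This function has mean $c$ and vanishes when
$A\cup\{e\}$ is infeasible. It also satisfies $\pi_e\le1-\varphi_j$ for every
$j$ with $e\in E_j$. Doing this for all $a$ and $e$ defines $\pi\in\Pi$.

Now fix $j$ and $L\in\mathcal C_j$, and condition on the chosen node $a$.
Suppose that $e$ is proposed. By~\eqref{eq:growW}, the expected increase of
$\dim(W_j(A)\cap L)$ is
\begin{itemize}
\item zero, if $e\notin E_j$;
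\item $\E[\pi_e\one_{D_L}]\le s_j(L)$, by~\eqref{eq:left}, if $e\in E_j$ and
$v_j(e)\notin L$;
\item $\E[\pi_e]=c$, if $e\in E_j$ and $v_j(e)\in L$.
\end{itemize}
Before the proposal, the expected dimension is $b\dim L-s_j(L)$. Let
$X=\{e\in E_j:v_j(e)\in L\}$. Since $\sum_{e\in U_a}x_e\le1$, the expected
dimension afterwards is at most
\[
b\dim L+c\sum_{e\in U_a\cap X}x_e .
\]
By~\eqref{eq:load}, $\sum_{e\in X}x_e\le q\,r_j(X)\le q\dim L$. Averaging over
$a$ thus gives $h_j^\pi(L)\le0$.

\smallskip\noindent
\emph{Reduction to chains.} For a probability vector $\lambda$ on the finitely
many pairs $(j,L)$, let
\[
H(\pi,\lambda)=\sum_{j,L}\lambda_{j,L}\,h_j^\pi(L).
\]
This function is affine in each argument. By the minimax theorem, it suffices
to find for each $\lambda$ some $\pi\in\Pi$ with $H(\pi,\lambda)\le0$.

Fix $\lambda$. Consider the probability vectors $\lambda'$ with
$H(\pi,\lambda')\ge H(\pi,\lambda)$ for all $\pi\in\Pi$. They form a non-empty
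compact set. Choose one that maximizes $\sum_{j,L}\lambda'_{j,L}(\dim L)^2$.

Suppose that $\lambda'$ gives positive weight to two incomparable subspaces
$L,L'$ for the same $j$. Subtract a small $\delta>0$ from both weights, and add
$\delta$ to the weights of $L\cap L'$ and $L+L'$. Inequality~\eqref{eq:super}
and the identity $\dim L+\dim L'=\dim(L\cap L')+\dim(L+L')$ show that
$H(\pi,\lambda')$ does not decrease for any $\pi$. The weighted sum of squared
dimensions strictly increases, which is a contradiction.

Hence $\lambda'$ is supported on one chain for each $j$. The first part of the
proof gives $\pi\in\Pi$ with $H(\pi,\lambda)\le H(\pi,\lambda')\le0$.
\end{proof}

\begin{lemma}\label{lem:rule}
Let $\kappa=kq\in(1,m)$. For every $(q,\gamma)$-proposal rule there is a
$(\kappa,1)$-balanced acceptance rule.
\end{lemma}

\begin{proof}
By induction on $i\ge m$, we define a distribution $\nu_S$ for each set $S$ of
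$i$ nodes. It will be $\frac{1-c_{i+1}}{k}$-safe. For $i=m$, let $\nu_S$ be
concentrated on $\emptyset$, which is $0$-safe.

For $i>m$, apply Lemma~\ref{lem:step} with $\nu_a=\nu_{S\setminus\{a\}}$ and
$b=(1-c_i)/k$, so that $c=c_i$. Choose a table $\pi^S$ by a fixed rule that
ignores the arrival order, and let $\nu_S=\nu^{\pi^S}$. Its safety parameter is
\[
\frac{1-c_i}{k}+\frac{c_iq}{i}=\frac{1-c_i(1-\kappa/i)}{k}=\frac{1-c_{i+1}}{k}.
\]
The table $\pi^S$ solves a finite linear program whose data depend only on the
instance restricted to $U_S$. It can therefore be computed once the nodes of
$S$ have arrived.

At step $i$, accept $e_i$ with probability $\pi^{S_i}_{e_i}(\alg)$. This keeps
$\alg$ feasible. By induction and the definition of $\nu^\pi$, the accepted set
after step $i$ has distribution $\nu_{S_i}$ given $\cF_i$. In particular, given
$\cF_{i-1}$, the accepted set before step $i$ has distribution
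$\nu_{S_i\setminus\{a_i\}}$. By~\eqref{eq:exact}, the candidate is accepted
with conditional probability exactly $c_i$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:rep}
Consider the secretary problem with a non-negative submodular valuation on a
$k$-matchoid of representable matroids, where $k\ge2$.
\begin{enumerate}
\item[(a)] For monotone valuations there is an algorithm with competitive ratio
at most $k+2\ln k+5$. The ratio is at most $5.75$ for $k=2$ and at most $7$ for
$k=3$.
\item[(b)] For general valuations there is an algorithm with competitive ratio
$k+O(\sqrt{k\log k})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the $(q,q)$-proposal rule of Lemma~\ref{lem:proposal} and the acceptance
rule of Lemma~\ref{lem:rule}. For (a), take $q=1$ and $\kappa=k$. Then
$\sigma=\theta=\gamma=1$, and the claims follow from
Proposition~\ref{pro:value} and Lemma~\ref{lem:num}.

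For (b), we may again assume that $k$ is large. Take $\kappa=\sqrt{k\ln k}$ and
$q=\kappa/k$. The same two results give the ratio
\[
\frac{\kappa+2\ln\kappa+5}{q(1-q)}=k+(2+o(1))\sqrt{k\ln k}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:end}

We have shown that the submodular secretary problem on $k$ representable
matroids has competitive ratio at most $(1+o(1))k$. For laminar matroids this
ratio is attained in polynomial time.

Our argument does not cover arbitrary matroids, because the reduction to chains
needs the dimension identity for subspaces. We do not know whether the leading
constant one holds for them, or whether Lemma~\ref{lem:rule} can be implemented
efficiently. Finally, the bound of~\cite{LST} restricts only efficient
algorithms. We do not claim that order $k$ is necessary when computation is
unlimited.

\appendix
\section{Proof deferred from Section~\ref{sec:pre}}\label{app:pre}

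\noindent{\bf Lemma~\ref{lem:proposal}} (restated). \emph{For every $q\in(0,1]$
there is a $(q,q)$-proposal rule. For every fixed $q\in(0,1)$ there is a
polynomial-time $(q,q(1-q))$-proposal rule.}

\begin{proof}
Both rules process elements and break ties according to a fixed ordering of
$U$. Thus they do not depend on the arrival order.

For the first rule, take a feasible subset of $U_S$ of maximum value, and keep
each of its elements independently with probability $q$. Then~\eqref{eq:load}
holds, and Lemma~\ref{lem:sample}(b) gives $\E[f(Q)]\ge q\,\opt(S)$.

For the second rule, let $P$ consist of the vectors $y\in[0,1]^{U_S}$ with
$\sum_{e\in U_a}y_e\le1$ for all $a\in S$ and $\sum_{e\in X}y_e\le r_j(X)$ for
all $j$ and $X\subseteq E_j\cap U_S$. This polytope is down-closed and contains
the indicator vector of every feasible subset of $U_S$. It is an intersection
of matroid polytopes, so linear optimization over it takes polynomial time.
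Since $\mathrm{e}^{-q}>1-q$, Lemma~\ref{lem:mcg} yields $y\in qP$ with
$\E[F(y)]\ge q(1-q)\opt(S)$.

Given $y$, each node $a\in S$ independently contributes at most one element to
$Q$, choosing $e\in U_a$ with probability $y_e$. The marginal vector
$x^S=\E[y]$ lies in $qP$, so~\eqref{eq:load} holds.

It remains to show that $\E[f(Q)\mid y]\ge F(y)$. Let $R_a$ contain each
$e\in U_a$ independently with probability $y_e$. For any set $Z$ disjoint from
$U_a$, submodularity gives
\[
\E[f(Z\cup R_a)]\le f(Z)+\sum_{e\in U_a}y_ef_Z(e)=\E[f(Z\cup(Q\cap U_a))],
\]
where the expectations are conditional on $y$. Replacing $R_a$ by $Q\cap U_a$
for one node at a time proves the claim.
\end{proof}

\end{document}
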